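\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\StrFix}{\mathbf{Fix}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}

\title{Hard Thresholding in $\ell^2$ Can Fail to Converge Weakly\\ Near a Strong Fixed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tam (2018) showed that, in Euclidean space, the forward-backward algorithm for minimising a convex function with $L$-Lipschitz gradient over the $s$-sparse vectors converges locally around each strong fixed point $x^*$, for every step size in $(0,2/L)$. We determine how far this extends to $\ell^2$. The answer depends on the slack $d=s-\|x^*\|_0$. For every such step size, we construct $C^\infty$ convex objectives for which, from open sets of starting points arbitrarily close to $x^*$, the iterates fail to converge in norm if $d\geq2$ and fail to converge weakly if $d\geq5$. Both constants are optimal: local convergence always holds in norm if $d\leq1$, and weakly if $d\leq4$. For quadratic objectives it holds weakly for every $d$.
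\end{abstract}

\section{Preliminaries}
Let $X=\ell^2$ be the real sequence space with standard basis $(e_i)$ and nonnegative cone $X_+$. We write $x(i)$ for the entries of $x$, $\|x\|_0$ for the size of its support, and $\B(x;\delta)$ for a closed ball. For an index set $I$, let $A_I$ be the subspace of vectors supported in $I$ and let $P_I$ be its orthogonal projector. Given an integer $s\geq1$, the problem of interest is
\begin{equation}\label{eq:problem}
 \min_{x\in\A}f(x),\qquad \A:=\{x\in X:\|x\|_0\leq s\}.
\end{equation}
Throughout, $f:X\to\mathbb{R}$ is convex and differentiable with $L$-Lipschitz gradient, and $\gamma\in(0,2/L)$. The nearest points to $y$ in $\A$ form the nonempty set
$$P_\A(y)=\Bigl\{P_Iy:\ |I|=s,\ \min_{i\in I}|y(i)|\geq\max_{i\notin I}|y(i)|\Bigr\},$$
and we call the sets $I$ appearing here \emph{active} at $y$. The \emph{forward-backward}, or \emph{iterative hard thresholding}, operator is
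$$T:=P_\A\circ Q,\qquad Q:=\Id-\gamma\nabla f.$$
An \emph{orbit} is a sequence with $x_{n+1}\in T(x_n)$ for all $n\geq0$.

\begin{definition}[Strong fixed points and slack]
The set of \emph{strong fixed points} of $T$ is $\StrFix T:=\{x:T(x)=\{x\}\}$. The \emph{slack} of a point $x^*\in\A$ is $d:=s-\|x^*\|_0$.
\end{definition}

The slack is the amount by which $s$ overestimates the sparsity of $x^*$. Every $x\in\A$ with $\nabla f(x)=0$ is a strong fixed point. Building on Elsner, Koltracht \& Neumann \cite{EKN} and Bauschke \& Noll \cite{BN14}, Tam obtained the following result.

\begin{theorem}[Euclidean local convergence {\cite[Theorem~2.2 \& Corollary~3.3]{Tam}}]\label{th:tam}
Let $X$ be replaced by $\mathbb{R}^k$ with $k>s$, and let $x^*\in\StrFix T$. Then every orbit starting sufficiently close to $x^*$ converges to a point $\overline{x}$ with $\overline{x}\in T(\overline{x})$.
\end{theorem}

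The proof uses the finiteness of the family of maps $P_I\circ Q$ and the compactness of closed balls. The later extensions in \cite{DaoTam,AlcLee} also concern finite unions in Euclidean space. In $\ell^2$ both ingredients are lost. For a convex constraint, the only price of infinite dimension is that convergence becomes weak, so the same might be expected here. We show that this is false when $d\geq5$ (Theorem~\ref{th:main}) and true when $d\leq4$ (Theorem~\ref{th:positive}). For norm convergence, the same theorems place the boundary between $d=1$ and $d=2$.

We use two standard facts. Closed balls of $X$ are weakly compact and weakly metrisable, and weak convergence in them is entrywise convergence. Also, by the Baillon--Haddad theorem (see \cite{BauComb}),
\begin{equation}\label{eq:BH}
 \|Qx-Qy\|^2\leq\|x-y\|^2-\gamma(2/L-\gamma)\|\nabla f(x)-\nabla f(y)\|^2\quad\forall x,y\in X.
\end{equation}
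In particular, $Q$ is nonexpansive.

\section{The Main Result: Failure of local convergence}
We first choose a route through the sparse vectors and then find an objective whose orbits follow it. The routes which we can realise are the following.

\begin{definition}[Itineraries]
An \emph{itinerary of order $s\geq2$} is a sequence $(v_k)_{k\geq0}$ of unit vectors in $X_+$ such that, for every $k$:
\begin{enumerate}[label=(I\arabic*)]
\item\label{I1} $\|v_k\|_0=s-1$, the set $J_k:=\supp v_k\cup\supp v_{k+1}$ has $s$ elements, and $\supp v_l\not\subseteq J_k$ for all $l\geq k+2$.
\item\label{I2} Every weak cluster point $q$ of the sequence with $\supp q\subseteq J_k$ satisfies
$$\ip{v_k}{q}\leq\ip{v_k}{v_{k+1}}\ip{v_{k+1}}{q}.$$
\end{enumerate}
\end{definition}

The standard basis is an itinerary of order $2$ which does not converge in norm. Weak divergence is harder to arrange, because \ref{I2} prevents $\ip{v_k}{q}$ from decreasing while the support of a cluster point $q$ is in use. Our sequence runs repeatedly along a doubly infinite track. Small ``tag'' entries ensure that each $J_k$ sees at most two points of the track.

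\begin{proposition}[A weakly divergent itinerary]\label{prop:five}
There is an itinerary of order $5$ which does not converge weakly.
\end{proposition}
\begin{proof}
Relabel the basis vectors, which we identify with their indices, as \emph{carriers} $\mathsf a_l$ and \emph{ordinary tags} $\mathsf b_l$ for $l\in\mathbb{Z}$, and \emph{spare tags} $\mathsf c_m$ and \emph{reservoirs} $\mathsf r_m$ for $m\geq0$.

\emph{The track.} Fix increasing non-integers $(\theta_i)_{i\in\mathbb{Z}}$ with $\theta_i\to\pm\infty$ as $i\to\pm\infty$, whose gaps are less than $1$ and square-summable. For instance, take $\theta_i=\frac12+\frac13\operatorname{sgn}(i)\log(1+|i|)$. Set $\alpha(i):=\lfloor\theta_i\rfloor$ and $\beta(i):=i-\alpha(i)$. From $i$ to $i+1$, one of $\alpha,\beta$ increases by one and the other is unchanged. Let $y_i$ be the unit vector in the direction of
\begin{equation}\label{eq:track}
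 \sum_{l\in\mathbb{Z}}(1-|\theta_i-l|)_+\,\mathsf a_l+\frac{1}{1+|i|}\,\mathsf b_{\beta(i)}.
\end{equation}
Then $\supp y_i=\{\mathsf a_{\alpha(i)},\mathsf a_{\alpha(i)+1},\mathsf b_{\beta(i)}\}$, and $y_i\wto0$ as $|i|\to\infty$. Since $\alpha,\beta$ are nondecreasing and $\alpha(l)+\beta(l)=l$,
\begin{equation}\label{eq:sees}
 \supp y_l\subseteq\supp y_i\cup\supp y_{i+1}\implies l\in\{i,i+1\}.
\end{equation}
The vectors \eqref{eq:track} have norm at least $1/\sqrt2$ and square-summable increments. The positive numbers $c_i:=\ip{y_i}{y_{i+1}}$ therefore satisfy $\sum_i(1-c_i)<\infty$, and we may define
$$\rho_i:=\prod_{l\geq i}c_l^3\in(0,1],\qquad v_{m,i}:=\frac{\rho_iy_i+\mathsf r_m}{\sqrt{1+\rho_i^2}}.$$
We claim that
\begin{equation}\label{eq:trackineq}
 \ip{v_{m,i}}{q}\leq\ip{v_{m,i}}{v_{m,i+1}}\ip{v_{m,i+1}}{q}\quad\text{for }q\in\{y_i,y_{i+1}\}.
\end{equation}
As $\ip{y_i}{q}\leq1$ and $\ip{y_{i+1}}{q}\geq c_i$, it suffices that $\rho_i(1+\rho_{i+1}^2)\leq c_i\rho_{i+1}(1+c_i\rho_i\rho_{i+1})$. Substituting $\rho_i=c_i^3\rho_{i+1}$ reduces this to $(1-c_i^2)(1-c_i^2\rho_{i+1}^2)\geq0$, which is true.

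\emph{The rounds.} The gaps of $(\theta_i)$ tend to zero, so $\beta$ increases infinitely often in both directions. Choose integers $i_m^\pm\to\pm\infty$ such that $\alpha(i_m^-)\leq-2$, $\alpha(i_m^+)\geq2$, and $\beta$ increases both from $i_m^-$ to $i_m^-+1$ and from $i_m^+-1$ to $i_m^+$. Round $m$ begins with
$$v_{m,i},\qquad i=i_m^-,\dots,i_m^+,$$
except that the tag of the first vector is replaced by $\mathsf c_m$ and that of the last by $\mathsf c_{m+1}$, with unchanged coefficients. It ends with any two unit vectors in $X_+$ whose supports are, in this order,
$$\{\mathsf a_{\alpha(i_m^+)},\mathsf a_l,\mathsf c_{m+1},\mathsf r_m\}\quad\text{and}\quad\{\mathsf a_l,\mathsf a_{l+1},\mathsf c_{m+1},\mathsf r_m\},\qquad\text{where }l:=\alpha(i_{m+1}^-).$$
Let $(v_k)$ list the rounds in succession. Its weak cluster points are exactly $0$ and the vectors $\rho_iy_i/\sqrt{1+\rho_i^2}$ for $i\in\mathbb{Z}$. Hence it does not converge weakly.

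\ref{I1}: The supports are distinct, and each consists of two carriers, a tag and a reservoir. Consecutive supports differ by the exchange of one element. If a tag or reservoir is exchanged, then $J_k$ contains only two sets of this form. If a carrier is exchanged, then all supports contained in $J_k$ have the same tag and reservoir. For an ordinary tag, \eqref{eq:sees} excludes a third support. For a spare tag, the only candidates are the final three vectors of a round. These use four carriers, whereas $J_k$ has three.

\ref{I2}: Suppose $\supp y_l\subseteq J_k$. Then $J_k$ contains an ordinary tag, so $(v_k,v_{k+1})$ is a pair $(v_{m,i},v_{m,i+1})$, possibly with one tag replaced. By \eqref{eq:sees}, $l\in\{i,i+1\}$. A tag which has been replaced occurs neither in the other vector of the pair nor in $y_l$, so the replacement changes none of the inner products in \eqref{eq:trackineq}. This proves \ref{I2}.
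\end{proof}

For a $C^\infty$ function $h:X\to\mathbb{R}$ and $m\geq2$, write $|h|_m:=\max_{2\leq k\leq m}\sup_x\|D^kh(x)\|$. We call $h$ a \emph{potential} if it is convex, $h\geq0=h(0)$, and $|h|_m<\infty$ for all $m$. A potential has $\nabla h(0)=0$. Hence a series of potentials $h_l$ with $\sum_l|h_l|_m<\infty$ for every $m$ converges to a potential. We set $T_h:=P_\A\circ(\Id-\nabla h)$.

If $\|p\|_0=s$ and every nonzero entry of $p$ has modulus greater than $2\delta>0$, we call $U(p;\delta):=\A\cap\B(p;\delta)$ a \emph{cell}. It is a compact ball in $A_{\supp p}$, and
\begin{equation}\label{eq:cell}
 P_\A(y)=\{P_{\supp p}\,y\}\subseteq U(p;\delta)\quad\forall y\in\B(p;\delta).
\end{equation}
The next proposition is proved in Section~\ref{s:construction}.

\begin{proposition}[Following an itinerary]\label{prop:follow}
Let $(v_k)$ be an itinerary of order $s$, and let $\epsilon\in(0,\frac12]$, $\lambda>0$ and $m\geq2$. There are a potential $h$ and a cell $U(p;\delta)$ with
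$$|h|_m\leq\lambda,\qquad\|p\|\leq2\epsilon,\qquad\|\nabla h(p)\|\leq\delta/2,$$
such that every orbit of $T_h$ starting in $U(p;\delta)$ has a subsequence with $\|x_{n_k}-\epsilon v_k\|\to0$.
\end{proposition}

\begin{theorem}[Divergence around strong fixed points]\label{th:main}
Let $L>0$ and $\gamma\in(0,2/L)$, and let $x^*\in\A$ have slack $d\geq2$. There is a convex $C^\infty$ function $f$ with $L$-Lipschitz gradient and $\nabla f(x^*)=0$, so that $x^*\in\StrFix T$, with the following property. Every neighbourhood of $x^*$ contains an open ball such that:
\begin{enumerate}[label=(\roman*)]
\item no orbit starting in this ball converges in norm;
\item if $d\geq5$, then no orbit starting in this ball converges weakly.
\end{enumerate}
\end{theorem}
\begin{proof}
If $d\geq5$, let $s'=5$ and take the itinerary of Proposition~\ref{prop:five}. Otherwise, let $s'=2$ and take the standard basis. Choose $F\supseteq\supp x^*$ with $|F|=s-s'$, and split the remaining indices into infinite blocks $N_2,N_3,\dots$. In the copy $A_{N_m}$ of $X$, apply Proposition~\ref{prop:follow} with sparsity $s'$, the given $m$, $\epsilon=1/m$ and $\lambda=2^{-m}\gamma L$. This gives $h_m$, $p_m$ and $\delta_m$, and necessarily $\delta_m<1/m$. The function
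$$f(x):=\gamma^{-1}\sum_{m\geq2}h_m(P_{N_m}x)$$
is a potential with $|f|_2\leq L$ and $f(x^*)=0$.

Let $m$ be so large that the nonzero entries of $x^*$ have modulus at least $4/m$, and set
$$q_m:=x^*+\frac4m\sum_{i\in F\setminus\supp x^*}e_i+p_m.$$
Then $U(q_m;\delta_m)$ is a cell for sparsity $s$. Consider an orbit with $\|x_0-q_m\|<\delta_m/2$. We have
$$\|Qx_0-q_m\|\leq\|x_0-q_m\|+\|\nabla h_m(p_m)\|\leq\delta_m,$$
so $x_1\in U(q_m;\delta_m)$ by \eqref{eq:cell}. Thus the entries of $x_1$ in $F$ have modulus greater than $3/m$, its component in block $N_m$ has norm less than $3/m$, and its other blocks vanish.

The map $Q$ fixes the entries in $F$ and does not increase the norm of any block. By induction, the entries in $F$ are always retained, and $(P_{N_m}x_n)_{n\geq1}$ is an orbit of $T_{h_m}$ for sparsity $s'$ which starts in $U(p_m;\delta_m)$. A subsequence of it is therefore asymptotic in norm to $(v_k/m)$. This gives both assertions for the ball of radius $\delta_m/2$ about $q_m$. Finally, $q_m\to x^*$ and $\delta_m\to0$.
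\end{proof}

\begin{remark}[Earlier examples]
Weak but not norm convergence is classical for convex problems; see Baillon \cite{Baillon} and Hundal \cite{Hundal}. Moving through $e_1,e_2,\dots$ along quarter circles, as our example of order $2$ does, is the mechanism of Hundal's example. The additional work there is to make hard thresholding select the route. Assertion~(ii) has no counterpart for a closed convex constraint, since forward-backward iterates then converge weakly whenever a solution exists \cite{BauComb}.

Bauschke \& Noll gave finite-dimensional examples in which alternating projections \cite{BN13} and the Douglas--Rachford algorithm \cite{BN14} have a continuum of cluster points. Their constraint sets are built for that purpose. Here the constraint is the usual sparsity set, and Theorem~\ref{th:tam} rules out a finite-dimensional example.
\end{remark}

\section{Sharpness: Convergence for small slack}
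The stability part of Theorem~\ref{th:tam} survives in $\ell^2$ for every slack. The radius below is modelled on the condition in \cite[Proposition~3.2(v)]{Tam}. We use the convention $\min\emptyset=+\infty$.

\begin{proposition}[Stability]\label{prop:stable}
Let $x^*\in\StrFix T$ and $S:=\supp x^*$. Then
$$r(x^*):=\tfrac12\Bigl(\min_{i\in S}|x^*(i)|-\gamma\|\nabla f(x^*)\|_\infty\Bigr)>0,$$
and $\nabla f(x^*)=0$ if $|S|<s$. If $\|x-x^*\|<r(x^*)$ and $I$ is active at $Qx$, then $S\subseteq I$ and $\|P_IQx-x^*\|\leq\|x-x^*\|$.
\end{proposition}
\begin{proof}
The vector $Qx^*$ agrees with $x^*$ on $S$ and with $-\gamma\nabla f(x^*)$ elsewhere. If $|S|<s$, then thresholding $Qx^*$ retains a zero entry, so $Qx^*=x^*$ and $r(x^*)>0$. If $|S|=s$, then $r(x^*)\geq0$, and equality would produce a tie and a second element of $T(x^*)$.

Since $\|Qx-Qx^*\|<r(x^*)$, the entries of $Qx$ in $S$ are strictly larger in modulus than all others. Hence $S\subseteq I$. In both cases $P_IQx^*=x^*$, and nonexpansiveness gives the last claim.
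\end{proof}

\begin{theorem}[Local convergence for small slack]\label{th:positive}
Let $x^*\in\StrFix T$ have slack $d$, and let $(x_n)$ be an orbit with $\|x_0-x^*\|<r(x^*)$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:norm} If $d\leq1$, then $(x_n)$ converges in norm.
\item\label{it:weak} If $d\leq4$, then $(x_n)$ converges weakly.
\item\label{it:quad} If $f$ is quadratic, then $(x_n)$ converges weakly for every $d$.
\end{enumerate}
In each case the limit is a strong fixed point.
\end{theorem}
\begin{proof}
Write $x_{n+1}=P_{I_n}Qx_n$ with $I_n$ active. By Proposition~\ref{prop:stable}, $\|x_n-x^*\|$ is nonincreasing and $S:=\supp x^*\subseteq I_n$ for all $n$. If $d=0$, then $(x_n)_{n\geq1}$ is gradient descent for $f$ on the finite-dimensional space $A_S$, where $x^*$ is a minimiser. It converges to a fixed point of $P_SQ$, which lies in $\StrFix T$ by Proposition~\ref{prop:stable}.

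Assume from now on that $d\geq1$, so that $\nabla f(x^*)=0$. Whenever $\nabla f(q)=0$ and $\supp q\subseteq I_n$, Pythagoras' theorem and \eqref{eq:BH} give
\begin{equation}\label{eq:fejer}
 \|x_{n+1}-q\|^2\leq\|x_n-q\|^2-\gamma(2/L-\gamma)\|\nabla f(x_n)\|^2-\|x_{n+1}-Qx_n\|^2.
\end{equation}
Taking $q=x^*$ shows that $\nabla f(x_n)\to0$ and $x_{n+1}-x_n\to0$.

Let $K\subseteq\A$ be the set of weak cluster points of the orbit. It is nonempty, bounded and closed. Since $f(x_n)\leq f(x^*)+\ip{\nabla f(x_n)}{x_n-x^*}$ and $f$ is weakly lower semicontinuous, every point of $K$ minimises $f$ over $X$. Thus $K\subseteq\StrFix T$. Applying Proposition~\ref{prop:stable} at points of $K$, we see that
\begin{equation}\label{eq:cluster}
 \text{if $(x_n)$ has a norm cluster point, then it converges in norm.}
\end{equation}
Let $R\supseteq S$ be the finite set of indices which belong to $I_n$ for all large $n$, and write $\nu(p):=|\supp p\setminus R|$.

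\ref{it:norm}: Let $d=1$. If $(I_n)$ is eventually constant, then \eqref{eq:cluster} applies. Otherwise $I_{n-1}\cap I_n=S$ for infinitely many $n$. For these $n$ we have $\|x_n-P_Sx_n\|\leq\|x_{n+1}-x_n\|\to0$, so \eqref{eq:cluster} applies again.

\ref{it:weak}: By \eqref{eq:cluster}, we may assume that the orbit has no norm cluster point. Set $E(p):=\|p-x^*\|^2$ and $M:=\sup_KE$.

\emph{Step 1. For each $p\in K$ with $\nu(p)\geq1$, there are $p'\in K$ and $i\in\supp p\setminus R$ with}
\begin{equation}\label{eq:successor}
 p'(i)=0,\qquad\nu(p')\leq d-2,\qquad E(p')\geq E(p)+\|p'-p\|^2.
\end{equation}
Let $x_{m_k}\wto p$. For large $k$, $\supp p\subseteq\supp x_{m_k}\subseteq I_{m_k-1}$. Let $n_k\geq m_k$ be the first time at which $\supp p\not\subseteq I_{n_k}$; it exists because $\nu(p)\geq1$. After passing to a subsequence, $x_{n_k}\wto p'$ and one index $i\in\supp p\setminus R$ lies in $I_{n_k-1}\setminus I_{n_k}$ for all $k$. Since $x_{n_k+1}(i)=0$, we have $p'(i)=0$.

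For large $k$, the set $I_{n_k-1}$ contains $R\cup\supp p'\cup\{i\}$. If $\nu(p')\geq d-1$, the latter set has at least $s$ elements, so the two sets coincide. Then $(x_{n_k})$ eventually lies in a fixed finite-dimensional subspace, contrary to our assumption. Hence $\nu(p')\leq d-2$.

By \eqref{eq:fejer}, $\|x_{n_k}-p\|\leq\|x_{m_k}-p\|$. Expanding about $x^*$ and using the convergence of $\|x_n-x^*\|$ gives $\ip{p'-p}{p-x^*}\geq0$. This is the last inequality in \eqref{eq:successor}.

\emph{Step 2. For each $p\in K$, there is $q\in K$ with $\nu(q)\leq1$ and $E(q)\geq E(p)$.}
Set $p_0:=p$ and $p_{j+1}:=p_j'$, stopping if $\nu(p_j)\leq1$. Suppose this never stops. Then $\nu(p_j)=2$ for $j\geq1$, because $d\leq4$, and $\sum_j\|p_{j+1}-p_j\|^2\leq M$. Of the two entries of $p_j$ outside $R$, let $t_j$ be the smaller modulus and let $i_j$ be the position of the other. One of these entries vanishes in $p_{j+1}$, so $t_j\leq\|p_{j+1}-p_j\|\to0$.

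If $(i_j)$ is eventually constant, then $(p_j)$ has a norm cluster point $q$ with $\nu(q)\leq1$. Otherwise, along those $j$ with $i_{j+1}\neq i_j$,
$$|p_j(i_j)|\leq\|p_{j+1}-p_j\|+t_{j+1}\to0,$$
and there is a norm cluster point $q$ with $\nu(q)=0$. In either case $q\in K$ and $E(q)\geq E(p)$.

\emph{Step 3. $K$ is a singleton.}
By Step~2, there are $q_k\in K$ with $\nu(q_k)\leq1$ and $E(q_k)\to M$. By \eqref{eq:successor}, $\|q_k-P_Rq_k\|^2\leq M-E(q_k)\to0$. Hence some $q\in K\cap A_R$ has $E(q)=M$. By \eqref{eq:fejer}, $\|x_n-q\|$ converges, and therefore so does $\ip{x_n}{q-x^*}$. Every $p\in K$ thus satisfies $\ip{p-q}{q-x^*}=0$. It follows that $M\geq E(p)=M+\|p-q\|^2$, so $p=q$.

\ref{it:quad}: Now $\nabla f(x)=G(x-x^*)$ with $G$ self-adjoint, and $G(p-q)=0$ for $p,q\in K$. Consequently
\begin{equation}\label{eq:conserved}
 \ip{x_{n+1}}{p-q}=\ip{x_n}{p-q}\quad\text{whenever }\supp(p-q)\subseteq I_n.
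\end{equation}
Choose $p\in K$ with $\nu(p)$ maximal, and set $J:=R\cup\supp p$. By maximality, every $q\in K$ with $\supp q\supseteq\supp p$ lies in $A_J$. It therefore suffices to show that $P_Jx_n\to p$.

If not, there is $\delta>0$, smaller than the modulus of every nonzero entry of $p$, such that $\|P_Jx_n-p\|\geq\delta$ infinitely often. Let $x_{m_k}\wto p$, and let $n_k$ be the first such time after $m_k$. Since $x_{n+1}-x_n\to0$, we have $\|P_Jx_{n_k}-p\|\to\delta$. Hence, for large $k$, $J\subseteq I_n$ whenever $m_k\leq n<n_k$. A weak cluster point $q$ of $(x_{n_k})$ has $\supp q\supseteq\supp p$, so $q\in A_J$ and $\|q-p\|=\delta$. But \eqref{eq:conserved} gives $\ip{q}{p-q}=\ip{p}{p-q}$, a contradiction.
\end{proof}

The same thresholds govern the extension to $\ell^2$ of the global result \cite[Corollary~2.6]{Tam}, as applied to \eqref{eq:problem}.

\begin{corollary}[Global convergence]
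Fix $s$, $L$ and $\gamma\in(0,2/L)$. All orbits converge weakly, for every convex $f$ with $L$-Lipschitz gradient and $\nabla f(0)=0$, if and only if $s\leq4$. The corresponding statement for norm convergence holds if and only if $s=1$.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{th:main} and~\ref{th:positive} to $x^*=0$, for which $d=s$ and $r(x^*)=+\infty$.
\end{proof}

\begin{remark}[Least squares]
By Theorem~\ref{th:positive}\ref{it:quad}, no quadratic objective has the property in Theorem~\ref{th:main}(ii). We do not decide whether local convergence in norm can fail for a quadratic objective when $d\geq2$.
\end{remark}

\section{A Construction: Objectives with prescribed orbits}\label{s:construction}
It remains to prove Proposition~\ref{prop:follow}. We replace the itinerary by a polygon, attach a potential to each leg of the polygon, and add these potentials with rapidly decreasing weights. Convex functions with prescribed gradient curves or level sets were constructed in finite dimensions by Durand-Cartagena \& Lemenant \cite{DCL} and Bolte \& Pauwels \cite{BP}. We borrow that point of view but use none of their results. The extra freedom here lies in the gradient entries outside the current support: thresholding discards them, so they can be used to secure convexity.

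Fix an itinerary $(v_k)$ of order $s$ and $\epsilon\in(0,\frac12]$.

\begin{proposition}[A separated polygon]\label{prop:polygon}
There is a sequence $(z_j)_{j\geq0}$ in $X_+\cap\B(0;2\epsilon)$ having $(\epsilon(1+e^{-k})v_k)$ as a subsequence, together with $s$-element sets $I_j$ and vectors $u_j\in X$, such that for all $j\geq1$:
\begin{enumerate}[label=(Z\arabic*)]
\item\label{Z1} $\supp z_{j-1}\cup\supp z_j=I_j$, and $\supp z_j=I_j\cap I_{j+1}$ has at least $s-1$ elements.
\item\label{Z2} $P_{I_j}u_j=\Delta_j:=z_j-z_{j-1}\neq0$.
\item\label{Z3} $\kappa_j:=\inf\{\ip{u_j}{q-z_j}:q\in\{0,z_{j+1},z_{j+2},\dots\}\}>0$.
\item\label{Z4} If $b\in I_{j+1}\setminus I_j$, then $u_j(b)>|u_j(i)|$ for all $i\neq b$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\omega_k\in(0,\pi/2]$ be the angle between $v_k$ and $v_{k+1}$. For $t\in[k,k+1]$, set
$$c(t):=\frac{\sin((k+1-t)\omega_k)\,v_k+\sin((t-k)\omega_k)\,v_{k+1}}{\sin\omega_k},\qquad\rho(t):=\epsilon(1+e^{-t}),$$
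and $z(t):=\rho(t)c(t)$. Note that $\|c(t)\|=1$. Derivatives below are those of the restrictions to $[k,k+1]$.

Fix $t\in[k,k+1]$ and a point $q$ in the weak closure of $\{0\}\cup z([t,\infty))$ with $\supp q\subseteq J_k$. We claim that
\begin{equation}\label{eq:twofacts}
 \ip{\dot c(t)}{q}\geq0\quad\text{and}\quad\rho(t)-\|q\|\geq\mu_k\|q-z(t)\|,
\end{equation}
where $\mu_k>0$ is independent of $t$ and $q$.

Suppose first that $q=z(t')$ with $t'\geq t$. Then $t'\leq k+1$ by \ref{I1}, and $\ip{\dot c(t)}{c(t')}=\omega_k\sin((t'-t)\omega_k)\geq0$. The second inequality holds because, on $[k,k+1]$, $z$ is Lipschitz and $\dot\rho\leq-\epsilon e^{-k-1}$.

Otherwise $q$ is zero or a weak cluster point of $z$ at infinity. Then $\|q\|\leq\epsilon$, which gives the second inequality. Moreover, $q$ is a nonnegative combination of two weak cluster points of $(v_l)$. These lie in $X_+$, so each one, $q'$ say, which has a positive coefficient is supported in $J_k$. The function $\ip{c(\cdot)}{q'}$ is concave on $[k,k+1]$, since $\ddot c=-\omega_k^2c$. Its derivative at $k+1$ is a positive multiple of $\ip{(\cos\omega_k)v_{k+1}-v_k}{q'}$, which is nonnegative by \ref{I2}. This proves \eqref{eq:twofacts}.

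It follows that, with $\mu_k':=\epsilon e^{-k-1}\mu_k$,
$$\ip{\dot z(t)}{q-z(t)}=\rho(t)\ip{\dot c(t)}{q}+|\dot\rho(t)|\bigl(\rho(t)-\ip{c(t)}{q}\bigr)\geq\mu_k'\|q-z(t)\|.$$
Subdivide each $[k,k+1]$ so finely that the difference quotient of $z$ on each subinterval is within $\mu_k'/2$ of $\dot z$ at the right endpoint. Let $0=t_0<t_1<\cdots$ be the subdivision points. Set $z_j:=z(t_j)$, and set $I_j:=J_k$ when $[t_{j-1},t_j]\subseteq[k,k+1]$. Then \ref{Z1} follows from \ref{I1}, and the norms $\|z_j\|$ are strictly decreasing.

Let $Z_j\subseteq X_+$ be the weak closure of $\{0,z_{j+1},z_{j+2},\dots\}$. It is weakly compact and does not contain $z_j$. By the above, $\ip{\Delta_j}{q-z_j}>0$ for all $q\in Z_j\cap A_{I_j}$. Put
$$u_{j,N}:=\Delta_j+N\sum_{i\leq N,\ i\notin I_j}e_i.$$
The sets $\{q\in Z_j:\ip{u_{j,N}}{q-z_j}>0\}$ are relatively weakly open, increase with $N$, and cover $Z_j$. One of them therefore equals $Z_j$, and the corresponding $u_{j,N}$ satisfies \ref{Z2} and, by compactness, \ref{Z3}. If $I_{j+1}\setminus I_j=\{b\}$, adding a large multiple of $e_b$ preserves both properties and gives \ref{Z4}.
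\end{proof}

We now cut the polygon into legs. Define a linear map $B_j:X\to A_{I_j}$ and a closed convex cone $C_j$ by
$$B_jx:=P_{I_j}x+\frac{\ip{u_j-\Delta_j}{x}}{\|\Delta_j\|^2}\Delta_j,\qquad C_j:=\{y\in A_{I_j}:\ip{\Delta_j}{y}\geq\sigma_j\|y\|\},$$
where $\sigma_j>0$ satisfies
\begin{equation}\label{eq:sigma}
 \sigma_j\|B_j\|<\min\bigl\{\kappa_j/6,\ \|\Delta_j\|^2/(2\|u_j\|)\bigr\}.
\end{equation}
The map $B_j$ is the identity on $A_{I_j}$, and $\ip{\Delta_j}{B_jx}=\ip{u_j}{x}$. Next set
$$z_j^-:=z_j-\eta_jP_{I_j}u_j,\qquad z_j^+:=z_j+\eta_jP_{I_{j+1}}u_j.$$
Here $\eta_j\in(0,\frac12]$ is so small that $z_j^+$ is positive on $I_{j+1}$, which is possible by \ref{Z1} and \ref{Z4}, and that
\begin{equation}\label{eq:eta}
 \eta_j\|u_j\|\leq\min\Bigl\{\frac1j,\ \frac{\sigma_{j+1}}3,\ \min_{1\leq i\leq j}\frac{\kappa_i}{3\|u_i\|}\Bigr\}.
\end{equation}
By \ref{Z1}, $z_j^-$ is positive on $I_j$. The \emph{corner legs} ($j\geq1$) and \emph{straight legs} ($j\geq2$), each with an associated closed convex set, are
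\begin{align*}
 \Gamma_{2j-1}&:=[z_j^-,z_j]\cup[z_j,z_j^+], & D_{2j-1}&:=\{x:\ip{u_j}{x-z_j^+}\geq0\},\\
 \Gamma_{2j-2}&:=[z_{j-1}^+,z_j^-], & D_{2j-2}&:=\{x:B_j(x-z_j^-)\in C_j\}.
\end{align*}
Let $p_l$ be the initial point of $\Gamma_l$, so that $p_{l+1}\in D_l$ is its final point. We need two geometric facts. The first is that
\begin{equation}\label{eq:nested}
 \text{$\inte D_l$ contains $0$ and every vertex which comes after $p_{l+1}$.}
\end{equation}
Indeed, let $q$ be $0$ or one of $z_i^-,z_i,z_i^+$ with $i>j$. Then \ref{Z3} and \eqref{eq:eta} give
$$\ip{u_j}{q-z_j^+}\geq\kappa_j/3,\qquad\ip{u_j}{q-z_j^-}\geq2\kappa_j/3,\qquad\|q-z_j^-\|\leq4.$$
For $q\in\{z_j,z_j^+\}$, we have $\ip{u_j}{q-z_j^-}\geq\eta_j\|\Delta_j\|^2$ and $\|q-z_j^-\|\leq2\eta_j\|u_j\|$. In all cases, \eqref{eq:sigma} gives $\ip{u_j}{q-z_j^-}>\sigma_j\|B_j(q-z_j^-)\|$. This proves \eqref{eq:nested}.

The second fact concerns the polar cone $C_j^\circ$ of $C_j$ in $A_{I_j}$. For every $\tau>0$, it contains the ball of $A_{I_j}$ with centre $-\tau\Delta_j$ and radius $\tau\sigma_j$. By \eqref{eq:eta}, and with the interior taken in $A_{I_j}$,
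\begin{equation}\label{eq:polar}
 z_{j-1}^+-z_j^-=-(1-\eta_j)\Delta_j+\eta_{j-1}P_{I_j}u_{j-1}\in\inte C_j^\circ.
\end{equation}

We say that a potential $h$ \emph{carries} a cell $U$ to a cell $U'$ if there is $N$ such that every orbit of $T_h$ starting in $U$ visits $U'$ at one of the times $1,\dots,N$. Write $W_l:=D_1\cap\dots\cap D_{l-1}$, with $W_1:=X$.

\begin{proposition}[Traversing one leg]\label{prop:leg}
There are cells $U(p_l;\delta_l)$ with $\delta_l\to0$, and potentials $g_l$ vanishing on $D_l$, with the following property. If $h$ is a potential with $|h|_2\leq1$ which vanishes on $W_l$, then $h+wg_l$ carries $U(p_l;\delta_l)$ to $U(p_{l+1};\delta_{l+1}/2)$ for all sufficiently small $w>0$.
\end{proposition}
\begin{proof}
Abbreviate $p_l,p_{l+1},\delta_l,\delta_{l+1},g_l$ as $p,p',\delta,\delta',g$. We show that every sufficiently small $\delta$ works, and that for straight legs the required smallness does not depend on $\delta'$. The radii can then be fixed first for all straight legs and afterwards for all corner legs.

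Let $I:=\supp p$, and let $y$ be the midpoint of the first segment of $\Gamma_l$. By \eqref{eq:nested}, $\Gamma_l\subseteq W_l$, and the part of $\Gamma_l$ from $y$ onwards lies in $\inte W_l$. On $W_l$ we have $\nabla h=0$. In this proof $Q:=\Id-\nabla h-w\nabla g$, which is nonexpansive for small $w$.

\emph{Leaving $p$.} For both types of leg, $g$ will be chosen so that $-P_I\nabla g$ is a positive multiple of $y-p$ at every point of $[p,y]$. The sequence $\xi_0:=p$, $\xi_{n+1}:=P_IQ\xi_n$ then advances along $[p,y]$, with step lengths between two positive multiples of $w$. For small $w$, there is $n_0\geq1$ with $\xi_0,\dots,\xi_{n_0}\in[p,y]$ and $\|\xi_{n_0}-y\|\leq\delta$.

Take $4\delta$ smaller than all entries in $I$ of all points of $[p,y]$. If $n<n_0$ and an orbit satisfies $\|x_n-\xi_n\|\leq\delta$, then for small $w$
$$\|Qx_n-\xi_n\|\leq\delta+w\|\nabla g(\xi_n)\|\leq2\delta.$$
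By \eqref{eq:cell}, $x_{n+1}=P_IQx_n$, and so $\|x_{n+1}-\xi_{n+1}\|\leq\delta$. Every orbit starting in $U(p;\delta)$ therefore has $x_{n_0}\in U(y;2\delta)$.

\emph{Straight legs.} Let $l=2j-2$, so that $I=I_j$ and $p'=z_j^-$. By \eqref{eq:polar}, for small $\delta$ we have $U(y;2\delta)\subseteq p'+\inte C_j^\circ$. We may also assume that the convex hull $H$ of $U(y;2\delta)\cup\{p'\}$ lies in $W_l$ and consists of vectors positive on $I$. None of these requirements involves $\delta'$. The set
$$H':=[p,y]\cup\{x\in H:\|x-p'\|\geq\delta'/2\}$$
is a compact subset of $p'+\inte C_j^\circ$ which omits $p'$.

Let $\chi$ be a radial mollifier on $A_I$ supported in the ball of radius $\zeta>0$, and define
$$G:=\chi*\tfrac12\bigl(\operatorname{dist}(\cdot,C_j)-\zeta\bigr)_+^2,\qquad g(x):=G(B_j(x-p')).$$
The function being mollified is convex, has Lipschitz gradient, and vanishes within distance $\zeta$ of $C_j$. Since $0\in D_l$, it follows that $g$ is a potential vanishing on $D_l$.

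On $C_j^\circ$, the distance to $C_j$ equals the norm. Hence, for small $\zeta$, $G$ agrees near $H'-p'$ with $\chi*\frac12(\|\cdot\|-\zeta)_+^2$. This radial convex function vanishes at $0$ and is positive on $H'-p'$. Thus $-P_I\nabla g(x)=\beta(x)(p'-x)$ on $H'$, with $\beta$ continuous and positive. In particular, $g$ has the property required on $[p,y]$. Having fixed $\zeta$, for small $w$ we obtain from \eqref{eq:cell} that
$$P_\A(Qx)=\{x+w\beta(x)(p'-x)\}\subseteq H\quad\forall x\in H\cap H'.$$
The distance to $p'$ therefore decreases at a uniform geometric rate until the orbit enters $U(p';\delta'/2)$.

\emph{Corner legs.} Let $l=2j-1$, so that $I=I_j$. Write $u:=u_j$, $I':=I_{j+1}$ and $\ell(x):=\ip{u}{p'-x}$. Let $\psi:\mathbb{R}\to\mathbb{R}$ be a smooth function which vanishes on $(-\infty,0]$ and whose second derivative is positive on $(0,1)$ and zero elsewhere. Then $g:=\psi\circ\ell$ is a potential vanishing on $D_l$. Since $\ell>0$ on $[p,z_j]$, it has the property required on $[p,y]$. On $W_l$,
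$$Qx=x+\tau(x)u,\qquad\tau(x):=w\psi'(\ell(x)).$$
Below, implied constants depend only on the leg and on $\psi$. We show inductively that, from time $n_0$ on, the orbit lies in $A_I\cup A_{I'}$ and within $O(\delta+w)$ of $[y,z_j]\cup[z_j,p']$. For small $\delta$ and $w$, such a point $x$ lies in $W_l$, and its entries in $I\cap I'$ are bounded away from zero. The entries of $Qx$ outside $\supp x$ are $O(w)$, so thresholding retains all of $I\cap I'$.

Suppose first that $I\setminus I'=\{a\}$ and $I'\setminus I=\{b\}$. Then $u(a)<0$, by \ref{Z1} and \ref{Z2}. Let $x_n\in A_I$ have $x_n(a)>0$ and $\tau_n:=\tau(x_n)>0$. By \ref{Z4}, the remaining index retained is $a$ or $b$. If it is $a$, then
$$|x_n(a)+\tau_nu(a)|\geq\tau_nu(b)>\tau_n|u(a)|,$$
which forces $x_{n+1}(a)>0$. So, while $a$ is retained, the orbit moves along the ray $x_{n_0}+\mathbb{R}_+P_Iu$ without reaching the hyperplane $x(a)=0$. It thus stays within $O(\delta)$ of $[y,z_j]$, where $\ell$ is bounded below by a positive constant. Consequently $b$ is selected after a number of steps bounded independently of the orbit. At that step, $|x_n(a)+\tau_nu(a)|\leq\tau_nu(b)$, so $x_n(a)=O(w)$. Hence $x_{n+1}\in A_{I'}$ is within $O(\delta+w)$ of $z_j$, and $x_{n+1}(b)>0$. By \ref{Z4}, $b$ is retained from then on. If $I=I'$, this phase is absent.

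In both cases, the orbit now moves along a ray with direction $P_{I'}u$, and
$$\ell(x_{n+1})=\ell(x_n)-w\|P_{I'}u\|^2\psi'(\ell(x_n)).$$
For small $w$, the numbers $\ell(x_n)$ stay positive and decrease to zero, uniformly over the orbits considered. The orbit therefore approaches the point where the ray meets $\{\ell=0\}$, which is within $O(\delta+w)$ of $p'$. Taking $\delta$ and $w$ small relative to $\delta'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:follow}]
We first show that carrying is stable. Suppose that a potential $h$ carries a cell $U$ to $U(p';\delta'/2)$ within $N$ steps, where $U(p';\delta')$ is a cell. We claim that, for some $\theta>0$, every potential $h'$ with $|h'-h|_2\leq\theta$ carries $U$ to $U(p';\delta')$.

Otherwise there are potentials $h^{(k)}$ with $|h^{(k)}-h|_2\to0$, and corresponding orbits which start in $U$ and avoid $U(p';\delta')$ at times $1,\dots,N$. If $y_k\to y$ and $q_k\in P_\A(y_k)$, then $|q_k|\leq|y_k|$ entrywise. Hence $(q_k)$ has a norm convergent subsequence, and its limit lies in $P_\A(y)$ because $\A$ is closed. Using this $N$ times, together with the compactness of $U$ and the bound $\|\nabla h^{(k)}(x)-\nabla h(x)\|\leq|h^{(k)}-h|_2\|x\|$, we extract a limit of the first $N$ steps. This limit is the beginning of an orbit of $T_h$ which starts in $U$ and avoids $U(p';\delta'/2)$ at times $1,\dots,N$, a contradiction.

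Now take $\delta_l$ and $g_l$ from Proposition~\ref{prop:leg}. We may assume that $\lambda\leq\min\{1,\delta_1/2\}$. Starting with $h_0:=0$, choose $w_l>0$ and $\theta_l>0$ recursively. First take $w_l$ so small that
$$w_l|g_l|_{m+l}\leq2^{-l}\min\{\lambda,\theta_1,\dots,\theta_{l-1}\}$$
and that $h_l:=h_{l-1}+w_lg_l$ carries $U(p_l;\delta_l)$ to $U(p_{l+1};\delta_{l+1}/2)$. This is possible because $h_{l-1}$ vanishes on $W_l$ and $|h_{l-1}|_2\leq1$. Then let $\theta_l$ be given by the stability claim for $h_l$.

The sum $h:=\sum_lw_lg_l$ is a potential with $|h|_m\leq\lambda$ and $|h-h_l|_2\leq\theta_l$ for every $l$. Hence every orbit of $T_h$ starting in $U(p_1;\delta_1)$ visits the cells $U(p_l;\delta_l)$ at strictly increasing times. We have $\delta_l\to0$ and $\|p_{2j-1}-z_j\|\leq1/j$, and $(\epsilon(1+e^{-k})v_k)$ is a subsequence of $(z_j)$. The orbit therefore has a subsequence with $\|x_{n_k}-\epsilon v_k\|\to0$. Finally, $p_1\in[z_0,z_1]$, so $\|p_1\|\leq2\epsilon\leq1$ and $\|\nabla h(p_1)\|\leq\lambda\leq\delta_1/2$. Thus $p:=p_1$ and $\delta:=\delta_1$ are as required.
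\end{proof}

\end{document}
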